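# Cold-Start Transfer Via Heterogeneous Information Networks: Sharp Limits and Extremal Networks

Claude

*Autonomous unpublished manuscript*

Heterogeneous information networks (HINs) are added to bandit algorithms so that feedback on some items informs the agent about others. In the reward model of Zhang, Xie, and Lui, an item's reward puts weight $\beta$ on its own score and weight $1-\beta$ on a PathSim average of scores. We ask how accurately the rewards of all other items can determine the value of a policy on $m$ items that have never been shown. For the most favorable network of any size, the worst-case error is $\Theta(m^{-\alpha(\beta)})$ when $\beta<1/2$, where
$$\alpha(\beta)=1-\min_{h>0}\frac1h\operatorname{arsinh}\Big(\sqrt{\tfrac{\beta}{1-\beta}}\,\cosh h\Big).$$
It is $(1+o(1))\ln\ln m/\ln m$ when $\beta=1/2$, and it tends to $2-1/\beta$ when $\beta>1/2$. The lower bounds hold for every nonnegative, positive semidefinite similarity with unit diagonal, and they are attained with two categories per item. We also show that an ensemble of two meta-paths escapes these limits. For every $\beta<1/2$, it can determine the reward of a single unseen item up to an error exponentially small in the number of items.

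Additional Key Words and Phrases: Contextual bandit, heterogeneous information network, cold start, PathSim, Markov operator

## 1 INTRODUCTION

A contextual bandit learns what a user likes by recommending items (arms) and observing the feedback. When items have hidden features [17], each new item brings its own unknown parameters. Exploring every item is costly, so one would like to assess new items from the feedback on old ones.

A **heterogeneous information network** (**HIN**) offers a way to do this. Zhang, Xie, and Lui [19] use a meta-path, such as "user→business→category→business", to compute the PathSim similarity [13] between arms. They model the reward of an arm as $\beta$ times its own score plus $1-\beta$ times a weighted average of the scores of similar arms. They prove regret upper bounds for this model and observe in experiments that its behavior is sensitive to $\beta$.

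This article asks how much information such a model can carry from one set of arms to another. Suppose that $m$ arms are *cold*, meaning that they have never been shown, and that the mean rewards of all other arms are known exactly. How well can the agent predict the reward of a policy that recommends cold arms?

The question reduces to bounding the inverse of the smoothing matrix in the maximum norm. For $\beta>1/2$, diagonal dominance suffices. For $\beta\le1/2$, which includes the value $0.1$ used in [19], it fails, and a spectral argument only shows that the error is $\Omega(1/m)$. The difficulty is to use two kinds of positivity together: the similarity has nonnegative entries, and it has nonnegative eigenvalues. We combine them in one $\ell^r$ inequality and then study its equality cases.

We make three contributions:

— We prove an optimal maximum-norm bound on the inverse of the smoothing matrix. The bound does not depend on the size of the network (Section 3.1).

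— We construct matching networks and so determine the best transfer error for every $\beta\in(0,1)$. The order is exact below $1/2$, and the leading constant is exact from $1/2$ on (Section 3.2).

— We show that two meta-paths can transfer exponentially more accurately than any single meta-path (Section 3.3).

Section 2 defines the problem and Section 3 states the results. The proofs are collected in Section 4. Section 5 discusses earlier work, and Section 6 concludes.

## 2 PROBLEM FORMULATION

We recall the reward model and then define the transfer error.

### 2.1 Reward Model under a Meta-path

**Similarities.** There are $N$ arms. As in the original definition of PathSim [13], we take the arm-to-arm part of a meta-path to be symmetric. This holds for all arm-centric meta-paths in the experiments of [19]. The commuting matrix is then $\mathbf C=\mathbf W\mathbf W^T$ with $\mathbf W$ nonnegative, and we assume that its diagonal is positive. The PathSim matrix is
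$$S_{ij}=\frac{2\mathbf C_{ij}}{\mathbf C_{ii}+\mathbf C_{jj}}=2\int_0^\infty e^{-t\mathbf C_{ii}}\,\mathbf C_{ij}\,e^{-t\mathbf C_{jj}}\,dt .$$
The integrand is positive semidefinite for each $t$, so $S$ belongs to the following class.

*Definition 1 (Admissible similarity).* A symmetric matrix $S$ is admissible if it is positive semidefinite, has nonnegative entries, and has unit diagonal.

Gaussian kernels and cosine similarities of nonnegative vectors are also admissible. For $\beta\in(0,1)$, put
$$D_i=\sum_jS_{ij},\qquad P_{ij}=\frac{S_{ij}}{D_i},\qquad M=\beta I+(1-\beta)P,\qquad b=\frac{\beta}{1-\beta}.$$
We write $\langle f,g\rangle=\sum_iD_if_ig_i$ and $\|f\|_r^r=\sum_iD_i|f_i|^r$. Since $D_i\ge1$, we have $\|f\|_\infty\le\|f\|_r$. The stochastic matrix $P$ is self-adjoint for this inner product and has spectrum in $[0,1]$. Hence $M=(1-\beta)(bI+P)$ is invertible.

**Rewards.** Fix a user with preference vector $\theta=(\theta^x,\theta^v)$. By Equation (3) of [19], arm $a$ has mean reward $\sum_jM_{aj}(\mathbf x_j^T\theta^x+\mathbf v_j^T\theta^v)$, where $\mathbf x_j$ is observed and $\mathbf v_j$ is hidden. We reveal $\theta$ to the agent and subtract the observed part. The norm constraint on $\mathbf v_j$ lets each hidden score $z_j=\mathbf v_j^T\theta^v$ range over the same symmetric interval. After rescaling, the mean reward vector is
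$$\mu=Mz,\qquad z\in[-1,1]^N .$$

### 2.2 Cold-Start Transfer

*Definition 2 (Transfer error).* Let $U$ be a nonempty set of cold arms and let $\nu$ be a probability distribution on $U$. The transfer error is
$$\operatorname{err}(M,U,\nu)=\inf_{\Phi}\ \sup_{z\in[-1,1]^N}\Big|\Phi\big(((Mz)_a)_{a\notin U}\big)-\nu^TMz\Big|,$$
where $\Phi$ ranges over all real-valued functions.

**The problem.** We want to determine
$$e_\beta(m)=\inf\operatorname{err}(M,U,\nu),$$
where the infimum runs over admissible similarities of every size, sets $U$ of at most $m$ arms, and distributions $\nu$ on $U$.

**Remark.** The network is fixed over time. Revealing $\theta$ and removing the noise only strengthen the lower bounds. The predictors in our upper bounds are linear with bounded total weight, so they also tolerate noisy inputs.

## 3 ALGORITHM & THEORETICAL ANALYSIS

We begin with bounds on $M^{-1}$. We then give a predictor that attains the resulting limits, and finally we consider two meta-paths.

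### 3.1 Inverting the Smoothing under One Meta-path

Write $x^{[s]}=\operatorname{sgn}(x)|x|^s$, applied entrywise to vectors. For $r\ge2$ and $c\ge0$, define
$$\kappa(r)=\sup_{h\ge0}\frac{\sinh^2((1-2/r)h)}{\cosh^2h},$$
$$\sigma_{r,c}(x,y)=c(|x|^r+|y|^r)+x^{[r-1]}y+xy^{[r-1]}-2(1+c)x^{[r/2]}y^{[r/2]}.$$

**Lemma 3.** *Let $S$ be admissible, $f\in\mathbb R^N$, and $F=f^{[r/2]}$. Then*
$$\langle f^{[r-1]},(cI+P)f\rangle=(1+c)\langle F,PF\rangle+\frac12\sum_{i,j}S_{ij}\,\sigma_{r,c}(f_i,f_j).\tag{1}$$
*If $c\ge\kappa(r)$, then $\sigma_{r,c}\ge0$ everywhere. If $c>0$, $xy\ge0$ and $x\ne y$, then $\sigma_{r,c}(x,y)>0$. Moreover,*
$$\langle f^{[r-1]},(bI+P)f\rangle\ge(b-\kappa(r))\,\|f\|_r^r.\tag{2}$$

The first term on the right of Equation (1) is controlled by the eigenvalues of $S$, and the second by its entries.

Inequality (2) is useful until $\kappa(r)$ reaches $b$, and this point determines the exponent. Let $\beta<1/2$, so that $b<1$. The positive function $h\mapsto\operatorname{arsinh}(\sqrt b\cosh h)/h$ tends to $\infty$ at $0$ and to $1$ at $\infty$. It is below $1$ when $\tanh h>\sqrt b$. It therefore attains a minimum $\delta\in(0,1)$ at some $h_*>0$. Set
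$$\alpha=\alpha(\beta)=1-\delta,\qquad q=2/\alpha>2.$$
By construction,
$$\sinh(\delta h)\le\sqrt b\cosh h\quad\text{for all }h\ge0,\text{ with equality at }h_*.\tag{3}$$
Thus $\kappa(q)=b$. Since $\sinh(tx)\le t\sinh x$ for $t\in[0,1]$ and $x\ge0$, we also have $\kappa(r)<b$ for $2\le r<q$.

**Theorem 4.** *Let $S$ be admissible and let $U$ be a set of at most $m$ arms.*

*(a) For every $\beta\in(0,1)$ and every arm $a$, $\|M^{-1}\mathbf 1_{\{a\}}\|_\infty\le2\beta^{-3/2}$.*

*(b) If $\beta<1/2$, then $\|M^{-1}\mu\|_\infty\le C_\beta\,m^{\alpha(\beta)}$ whenever $|\mu|\le\mathbf 1_U$ entrywise.*

*(c) If $\beta=1/2$, then $\|M^{-1}\mathbf 1_U\|_\infty\le(1+o(1))\ln m/\ln\ln m$.*

*(d) If $\beta>1/2$, then $\|M^{-1}\mathbf 1_U\|_\infty\le\beta/(2\beta-1)$.*

*The constant $C_\beta$ depends only on $\beta$, and the $o(1)$ term depends only on $m$.*

Part (d) is the classical diagonal dominance bound [15]. The main work is in parts (b) and (c).

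### 3.2 The Optimal Transfer Error

**A predictor for layered networks.** Suppose that the arms are divided into levels $0,\dots,K$, and let $\bar z_k$ and $\bar\mu_k$ denote averages over level $k$. We call the model *layered* if there is a tridiagonal stochastic matrix $\bar P$ such that, for all $z$,
$$\bar\mu=\beta\bar z+(1-\beta)\bar P\bar z.\tag{4}$$
With $\bar P_{0,-1}=0$, define for $k<K$
$$\Lambda_k=\begin{pmatrix}-(b+\bar P_{kk})/\bar P_{k,k+1}&\ -\bar P_{k,k-1}/\bar P_{k,k+1}\\1&0\end{pmatrix}.$$
Algorithm 1 guesses $\bar z_0=0$ and solves Equation (4) upward.

> **ALGORITHM 1:** The level predictor
>
> **Input:** $\beta$, $\bar P$, and $\bar\mu_0,\dots,\bar\mu_{K-1}$.
>
> **Init:** $\hat y_0=(0,0)^T$.
>
> **for** $k=0,\dots,K-1$ **do** $\ \hat y_{k+1}=\Lambda_k\hat y_k+\dfrac{\bar\mu_k}{(1-\beta)\bar P_{k,k+1}}(1,0)^T$.
>
> **Output:** $\big(\beta+(1-\beta)\bar P_{KK},\ (1-\beta)\bar P_{K,K-1}\big)\,\hat y_K$.

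**Lemma 5.** *Suppose that $\bar P_{k,k+1}\ge c_0>0$ for $k<K$. Suppose also that $\|\Lambda_{j-1}\cdots\Lambda_k\|_{\infty\to\infty}\le C_0\gamma^{j-k}$ for all $0\le k\le j\le K$, where $0<\gamma<1$. Then Algorithm 1 returns $\bar\mu_K$ up to an error of $C_0\gamma^K$. Changing each input $\bar\mu_k$ by at most $\varepsilon$ changes the output by at most $C_0\varepsilon/((1-\beta)c_0(1-\gamma))$.*

We now state the main result.

**Theorem 6.** *For fixed $\beta\in(0,1)$ and $m\to\infty$,*
$$e_\beta(m)=\begin{cases}\Theta\big(m^{-\alpha(\beta)}\big),&\beta<1/2,\\[2pt](1+o(1))\dfrac{\ln\ln m}{\ln m},&\beta=1/2,\\[6pt]2-1/\beta+o(1),&\beta>1/2.\end{cases}$$
*Each rate is attained by PathSim along "arm→category→arm" in a HIN where every arm has two categories. For $\beta<1/2$, one can take $\nu$ uniform and $N=O(m)$.*

The exponent decreases from $1$ to $0$ as $\beta$ increases from $0$ to $1/2$. Since $\kappa(4)=\max_s s^2/(1+2s^2)^2=1/8$, we have $\alpha(1/9)=1/2$. The value used in [19] gives $\alpha(0.1)\approx0.525$.

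Theorems 4 and 6, with Equation (5) below, also settle a matrix question. For $\beta<1/2$, the largest value of $\|M^{-1}\|_{\infty\to\infty}$ over admissible similarities with at most $N$ arms is $\Theta(N^{\alpha(\beta)})$.

One meta-path can therefore reveal the value of a large batch of cold arms. By Theorem 4(a), it cannot reveal the value of a single arm, and this has a consequence for regret.

**Corollary 7.** *Fix any admissible $S$ with $N\ge2$. Suppose that there is one user, all arms are available in every round, and the noise is standard Gaussian. Then for every algorithm there is $z\in[-1,1]^N$ for which the expected regret in $T$ rounds is at least $\frac18\min\{\beta^{3/2}T,\sqrt{NT}\}$.*

For $T\ge N/\beta^3$, this matches the $O(\sqrt{NT})$ regret available without any network [8, Chapter 9].

### 3.3 An Ensemble of Two Meta-paths

A user in [19] has preference weights over several meta-paths. Suppose that two meta-paths, with smoothing matrices $M_1$ and $M_2$, act on the *same* hidden scores with weights $\omega$ and $1-\omega$. The mean reward vector is then $M_\omega z$, where $M_\omega=\omega M_1+(1-\omega)M_2$.

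**Theorem 8.** *Fix $\beta\in(0,1/2)$ and $\omega\in(0,1)$. There are constants $c,C>0$ such that, for infinitely many $N$, some HIN with $N$ arms and two types of categories has an arm $a$ with*
$$\operatorname{err}(M_\omega,\{a\},\mathbf 1_{\{a\}})\le Ce^{-cN}.$$
*Here $M_p$ is given by PathSim along "arm→category of type $p$→arm".*

Under any single meta-path, the same error is at least $\beta^{3/2}/2$. The gain comes from normalizing each similarity separately. A convex combination of similarities taken *before* normalization is admissible, so it remains subject to Theorem 4.

## 4 PROOFS OF THEOREMS AND LEMMAS

### 4.1 Proof of Theorem 6

**Lower bounds.** Let $z=M^{-1}\mathbf 1_U/\|M^{-1}\mathbf 1_U\|_\infty$. The score vectors $z$ and $-z$ both give reward $0$ to every arm outside $U$. They give rewards $\pm1/\|M^{-1}\mathbf 1_U\|_\infty$ to every arm in $U$. Hence
$$\operatorname{err}(M,U,\nu)\ge1/\|M^{-1}\mathbf 1_U\|_\infty,\tag{5}$$
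and Theorem 4 gives all three lower bounds.

**The network.** Take categories numbered $0,\dots,K+1$. Level $k\in\{0,\dots,K\}$ consists of $N_k$ arms, each having categories $k$ and $k+1$. PathSim equals $1$ within a level, $1/2$ between adjacent levels, and $0$ otherwise. With $N_{-1}=N_{K+1}=0$, the model is layered with
$$(\bar P_{k,k-1},\bar P_{kk},\bar P_{k,k+1})=\frac{(N_{k-1},\,2N_k,\,N_{k+1})}{N_{k-1}+2N_k+N_{k+1}}.$$

**Upper bound for $\beta<1/2$.** Let $\rho=e^{2h_*}$, $N_k=\lceil\rho^k\rceil$, and $K=\lfloor\log_\rho m\rfloor$. Let $U$ be level $K$ and let $\nu$ be uniform. Then $|U|\le m$, $N=O(m)$, and $\bar P_{k,k+1}\ge1/4$ for $k<K$.

Since $\rho+2+\rho^{-1}=4\cosh^2h_*$, we have $\Lambda_k=\Lambda+O(\rho^{-k})$, where
$$\Lambda=\begin{pmatrix}-(2+4b\cosh^2h_*)/\rho&\ -\rho^{-2}\\1&0\end{pmatrix}.$$
Equality in (3) gives
$$2+4b\cosh^2h_*=2+4\sinh^2(\delta h_*)=\rho^\delta+\rho^{-\delta}.$$
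So $\Lambda$ has the distinct eigenvalues $-\rho^{\delta-1}$ and $-\rho^{-\delta-1}$. In the maximum norm of an eigenbasis, $\Lambda_k$ has operator norm at most $\rho^{-\alpha}(1+O(\rho^{-k}))$. The product of the factors $1+O(\rho^{-k})$ converges. Hence Lemma 5 applies with $\gamma=\rho^{-\alpha}$ and with $C_0$ depending only on $\beta$. The error is $O(\rho^{-\alpha K})=O(m^{-\alpha})$.

**Upper bound for $\beta\ge1/2$.** Let $\rho=\lceil\ln m\rceil$ and $N_k=\rho^k$. Let $K$ be the largest even integer with $\rho^K\le m$. Then $K\sim\ln m/\ln\ln m$ and $K/\rho\to0$.

For $k<K$, row $k$ of $\bar P$ has mass at least $1-3/\rho$ on level $k+1$. Row $K$ has at least this mass on level $K$. With $\tau=1/b\le1$, it follows that
$$|\bar\mu_k-\beta(\bar z_k+\tau\bar z_{k+1})|\le3/\rho\quad(k<K),\qquad|\bar\mu_K-\bar z_K|\le3/\rho.$$
In the following sum, the main terms telescope to $\beta\bar z_0$:
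$$\Big|\sum_{k<K}(-\tau)^k\bar\mu_k+\beta\tau^K\bar\mu_K\Big|\le\beta+\frac{3(K+1)}{\rho}=\beta+o(1).\tag{6}$$

Let $U$ be the union of levels $0,2,\dots,K-2$, so that $|U|\le m$. Put $H=\sum_{0\le j<K/2}\tau^{2j}$, and let $\nu$ spread mass $\tau^{2j}/H$ uniformly over level $2j$. The cold terms in Equation (6) add up to $H\nu^T\mu$, and the other terms are observed. The transfer error is therefore at most $(\beta+o(1))/H$.

If $\beta=1/2$, then $H=K/2$ and this bound is $(1+o(1))/K$. If $\beta>1/2$, it tends to $\beta(1-\tau^2)=2-1/\beta$. □

### 4.2 Proof of Lemma 3

By the symmetry of $S$,
$$\frac12\sum_{i,j}S_{ij}\sigma_{r,c}(f_i,f_j)=c\|f\|_r^r+\langle f^{[r-1]},Pf\rangle-(1+c)\langle F,PF\rangle,$$
which is Equation (1).

If $xy=0$, then $\sigma_{r,c}(x,y)=c(|x|^r+|y|^r)$. Otherwise, define $h$ by $|x/y|^{r/2}=e^{2h}$ and put $d=1-2/r$. Then
$$\frac{\sigma_{r,c}(x,y)}{2|xy|^{r/2}}=c\cosh2h+\operatorname{sgn}(xy)\big(\cosh(2dh)-1-c\big).$$
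The right side equals $2c\sinh^2h+2\sinh^2(dh)$ if $xy>0$. It equals $2c\cosh^2h-2\sinh^2(dh)$ if $xy<0$. Both sign claims follow.

Finally, take $c=\kappa(r)$. Both terms on the right of Equation (1) are then nonnegative, so $\langle f^{[r-1]},Pf\rangle\ge-\kappa(r)\|f\|_r^r$. This is Inequality (2). □

### 4.3 Proof of Theorem 4

Let $|\mu|\le\mathbf 1_U$, and put $g=P\mu$ and $w=(bI+P)^{-1}g$. Since $(bI+P)(\mu-w)=b\mu$,
$$M^{-1}\mu=(\mu-w)/\beta.\tag{7}$$
The entries of an admissible matrix lie in $[0,1]$, so $\langle\mu,P\mu\rangle=\mu^TS\mu\le m^2$. For $\lambda\in[0,1]$, we have $\lambda^2\le\lambda$ and $\lambda^2/(b+\lambda)^2\le\lambda/(4b)$. The spectral theorem and the bound $\|g\|_\infty\le1$ now give
$$\|w\|_2^2\le\frac{m^2}{4b},\qquad\|g\|_s^s\le\|g\|_2^2\le m^2\quad(s\ge2).\tag{8}$$

**Part (a).** With $m=1$, Equations (7) and (8) give the bound $(1+1/(2\sqrt b))/\beta\le2\beta^{-3/2}$.

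**Part (b).** All constants below depend only on $\beta$. Define the energy
$$E=\langle w^{[q-1]},(bI+P)w\rangle=\langle w^{[q-1]},g\rangle.$$

*Step 1: $E=O(m^2)$.* Fix $r$ with $\max\{2,q-1\}<r<q$. Inequality (2), Hölder's inequality, and Equation (8) give
$$\|w\|_r\le\frac{\|g\|_r}{b-\kappa(r)}\le C_1m^{2/r}.$$
Define $s$ by $(q-1)/r+1/s=1$. Then $s=r/(r-q+1)>2$, and
$$E\le\|w\|_r^{q-1}\|g\|_s\le C_1^{q-1}m^2.\tag{9}$$

It remains to bound $\|w\|_\infty$ in terms of $E$. Inequality (2) does not do this, because $\kappa(q)=b$. We use the equality cases of Lemma 3 instead.

*Step 2: a scalar inequality.* Let $\sigma(t)=\sigma_{q,b}(1,t)\ge0$. We claim that there are $A,B,\eta>0$ with
$$\eta+b+t\le A\sigma(t)+Bt^{[q/2]}\qquad(-1\le t\le1).\tag{10}$$
By Lemma 3, $\sigma$ is positive on $[0,1)$. Its zero set in $[-1,1]$ is thus $\{1\}\cup Z$ for a compact set $Z\subset[-1,0)$. For $t=-x\in Z$, the equation $\sigma(t)=0$ rearranges to
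$$(1+b)t^{[q/2]}-b-t=bx^q-x^{q-1}+(1+b)x^{q/2}.$$
This is positive, because $0<x\le1$ and $q-1\ge q/2$.

Choose $B$ slightly larger than $1+b$. By compactness, $\psi(t)=Bt^{[q/2]}-b-t$ is still positive on $Z$, and it is also positive at $t=1$. So $\sigma$ has no zero on the compact set $\{t\in[-1,1]:\psi(t)\le0\}$. For large $A$, the function $A\sigma+\psi$ is therefore positive on $[-1,1]$. Taking $\eta$ to be its minimum proves (10).

*Step 3: averaging at a maximum.* Let $w_*=\|w\|_\infty$, which we may assume is positive. After replacing $\mu$ by $-\mu$ if necessary, $w_i=w_*$ for some $i$. Put $F=w^{[q/2]}$.

Equation (1), with $r=q$ and $c=b$, writes $E$ as a sum of nonnegative terms. Since $P_{ij}\le S_{ij}$, we obtain
$$\sum_jP_{ij}\,\sigma_{q,b}(w_i,w_j)\le2E,\qquad(PF)_i^2\le\|PF\|_2^2\le\langle F,PF\rangle\le E.$$
Apply (10) with $t=w_j/w_*$ and average with the weights $P_{ij}$. The average of $b+t$ is $g_i/w_*\ge-1/w_*$. As $\sigma_{q,b}$ is homogeneous of degree $q$, this yields
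$$\eta-\frac1{w_*}\le2A\frac{E}{w_*^q}+B\sqrt{\frac{E}{w_*^q}}.$$
Hence either $w_*\le2/\eta$ or $w_*^q\le C_2E$. By Equation (9), both cases give $w_*=O(m^{2/q})=O(m^\alpha)$. Equation (7) finishes part (b).

**Part (c).** Now $b=1$ and $\mu=\mathbf 1_U$. Let $u=M^{-1}\mathbf 1_U-\frac12\mathbf 1$. Then $(I+P)u=2\cdot\mathbf 1_U-\mathbf 1$ has entries $\pm1$. Let $\tilde u$ be $u$ clipped to $[-5/2,5/2]$, and let $f=u-\tilde u$.

By Equation (7), $|u_i|\le3/2+2|w_i|$. So $f_i\ne0$ implies $|w_i|>1/2$, and Equation (8) gives
$$\sum_{i:f_i\ne0}D_i\le4\|w\|_2^2\le m^2.\tag{11}$$

If $f_i>0$, then $\tilde u_i=5/2$. This gives $((I+P)\tilde u)_i\ge0$ and hence $((I+P)f)_i\le1$. Likewise, $f_i<0$ implies $((I+P)f)_i\ge-1$. Inequality (2) therefore yields
$$(1-\kappa(r))\|f\|_r^r\le\|f\|_{r-1}^{r-1}\qquad(r\ge2).$$
At $r=2$ we have $\kappa(2)=0$. Together with Equation (11) and the Cauchy–Schwarz inequality, this gives $\|f\|_2^2\le\|f\|_1\le m\|f\|_2$.

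For $r\ge3$, substituting $x=e^{-2h}$ shows that $\sqrt{\kappa(r)}\le\max_{x>0}x^{1/r}/(1+x)$. The maximum is attained at $x=1/(r-1)$, so
$$1-\kappa(r)\ge1-(r-1)^{-2/r}=(1+o(1))\frac{2\ln r}{r}.$$
Iterate over $r=3,\dots,n$. Using $(n!)^{1/n}\sim n/e$ and $(\prod_{r=3}^n\ln r)^{1/n}\sim\ln n$, we get
$$\|f\|_\infty\le\|f\|_n\le m^{2/n}\prod_{r=3}^n(1-\kappa(r))^{-1/n}\le(1+o(1))\,m^{2/n}\frac{n}{2e\ln n}.$$
With $n=\lceil2\ln m\rceil$, the right side is $(1+o(1))\ln m/\ln\ln m$. Finally, $\|M^{-1}\mathbf 1_U\|_\infty\le\|f\|_\infty+3$.

**Part (d).** Every vector $u$ satisfies $\|Mu\|_\infty\ge(2\beta-1)\|u\|_\infty$. For $u=M^{-1}\mathbf 1_U-\frac12\mathbf 1$, we have $\|Mu\|_\infty=\frac12$. Thus
$$\|M^{-1}\mathbf 1_U\|_\infty\le\frac12+\frac1{2(2\beta-1)}=\frac{\beta}{2\beta-1}.\qquad\square$$

### 4.4 Proof of Lemma 5

Put $y_k=(\bar z_k,\bar z_{k-1})^T$, with $\bar z_{-1}=0$. Solving row $k$ of Equation (4) for $\bar z_{k+1}$ shows that $y_k$ obeys the same recursion as $\hat y_k$. Hence $y_K-\hat y_K=\Lambda_{K-1}\cdots\Lambda_0y_0$, which has maximum norm at most $C_0\gamma^K$. The output is a convex combination of the entries of $\hat y_K$, and the same combination of the entries of $y_K$ is $\bar\mu_K$. This proves the first claim.

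Changing $\bar\mu_k$ by $\varepsilon$ changes $\hat y_K$ by at most $C_0\gamma^{K-k-1}\varepsilon/((1-\beta)c_0)$. Summing over $k$ proves the second claim. □

### 4.5 Proof of Corollary 7

Let $\Delta=\frac12\min\{\beta^{3/2},\sqrt{N/T}\}$. By Theorem 4(a), every vector $\Delta\mathbf 1_{\{a\}}$ is a possible mean reward vector. The rest is the standard argument of [1].

When $\mu=0$, some arm $a$ is played at most $T/N\le T/2$ times in expectation. The Kullback–Leibler divergence of the law of the history under $\mu=0$ from its law under $\mu=\Delta\mathbf 1_{\{a\}}$ is then at most $\Delta^2T/(2N)\le1/8$. By Pinsker's inequality, arm $a$ is played at most $3T/4$ times in expectation in the second environment. The regret there is at least $\Delta T/4$. □

### 4.6 Proof of Theorem 8

**The network.** Since $b<1$, we can fix $n\ge3$ with
$$\gamma_0=\frac{b^{n-2}(b+\omega)(b+1-\omega)}{\omega(1-\omega)}<1.$$
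Let $\rho\ge2$ be an integer to be chosen. Take levels $0,\dots,K$, each with $L=\rho^{2n}$ arms. For $p\in\{1,2\}$, the *$p$-rank* of level $k$ is the number $j\in\{1,\dots,n\}$ with $j\equiv k+p\pmod n$.

For each level $k<K$ of $p$-rank $j<n$, create categories of type $p$ as follows.

1. Split level $k$ into blocks of size $\rho^{2j}$, and split level $k+1$ into groups of size $\rho^{2j+1}$.
2. Assign the blocks to the groups, $\rho$ blocks to each group.
3. Make each block, together with its group, one category.

Then add single-arm categories until every arm has exactly $\rho+1$ categories of each type. The PathSim matrix of type $p$ is now its commuting matrix divided by $\rho+1$.

**The model is layered.** Fix $p$. For an arm in level $k$, let $c_{kl}$ be the sum of its row of the commuting matrix over level $l$. This number does not depend on the choice of arm. The levels have equal size, so $c_{kl}=c_{lk}$. Averaging over levels therefore gives Equation (4) for $M_p$, with $\bar P^{(p)}_{kl}=c_{kl}/\sum_{l'}c_{kl'}$. Thus $M_\omega$ is layered with $\bar P=\omega\bar P^{(1)}+(1-\omega)\bar P^{(2)}$.

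Let level $k<K$ have $p$-rank $j$.

— If $j<n$, then $c_{k,k+1}=\rho^{2j+1}$ and $c_{kk}+c_{k,k-1}\le4\rho^{2j}$. So $\bar P^{(p)}_{k,k+1}\to1$ as $\rho\to\infty$.

— If $j=n$, then $k\ge1$, $c_{k,k+1}=0$, $c_{kk}=\rho^{2n}+1$, and $c_{k,k-1}=\rho^{2n-1}$. So $\bar P^{(p)}_{kk}\to1$.

**Stability.** For $1\le k<K$, row $k$ of $\bar P$, and hence $\Lambda_k$, depends only on $k$ modulo $n$. In each period, one level has $1$-rank $n$ and a different level has $2$-rank $n$. As $\rho\to\infty$, the pair $(\bar P_{kk},\bar P_{k,k+1})$ tends to $(\omega,1-\omega)$ and $(1-\omega,\omega)$ on these two levels. It tends to $(0,1)$ on the other $n-2$ levels.

The limiting matrices $\Lambda_k$ are lower triangular, and their product over one period has spectral radius $\gamma_0$. Fix $\rho$ so large that the actual product also has spectral radius below $1$. The hypotheses of Lemma 5 then hold with $c_0$, $C_0$ and $\gamma<1$ independent of $K$.

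**Prediction.** Let the cold arm $a$ lie in level $K$. Then $\mu_a$ equals $L\bar\mu_K$ minus the observed rewards of the other arms in that level. Algorithm 1 thus determines $\mu_a$ up to an error of $LC_0\gamma^K$. Since $L$ is a constant and $N=(K+1)L$, this error is at most $Ce^{-cN}$. □

## 5 RELATED WORK

We are not aware of an earlier study of the transfer error in this model, or of the optimal bounds in Theorem 4(b) and (c). Three lines of work are close.

**Bandits with networks.** Networks over users are exploited in [2, 18], and graphs over arms in [14]. The model studied here is due to Zhang, Xie, and Lui [19], who build on hidden-feature bandits [17] and PathSim [13]. These bandit papers bound the regret of particular algorithms. Our lower bounds concern the information in the reward model, and they apply to every predictor and every admissible similarity.

**Evaluation without overlap.** Sachdeva et al. [12] and Felicioni et al. [4] study policies that use actions absent from the logs. Khan et al. [7] obtain sharp identification intervals for Lipschitz rewards. Definition 2 is an optimal recovery problem, and the symmetric pair behind Equation (5) is standard in that theory [3]. Under a Lipschitz condition, the interval of [7] is an average of pointwise intervals. In our setting, an average can be nearly identified even though each of its terms remains uncertain.

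**Markov operators and bounded inverses.** Comparing an $\ell^r$ form with a quadratic form in $f^{[r/2]}$ is the idea of the Stroock–Varopoulos inequality [16]. Reducing such comparisons to two points is the method of Liskevich and Perelmuter [9], treated in general by Haase [6]. Those inequalities cover all symmetric Markov operators, for which $bI+P$ can be singular. Lemma 3 adapts the method to use positive semidefiniteness, and Theorem 4(b) reaches the endpoint exponent without a logarithmic loss.

The constant $\sqrt{\kappa(r)}$ also appears in work on the numerical index of real $L^r$ spaces [10]. Our first network imitates the radial part of the two-step walk on a regular tree, whose $\ell^r$ spectrum is known to depend on $r$ [5]. A related threshold of $1/2$ occurs in Nikolski's work on norm-controlled inversion of measures [11].

## 6 CONCLUSION

We determined how accurately one meta-path can transfer reward information to $m$ unseen arms. The best worst-case error is polynomially small for $\beta<1/2$, asymptotic to $\ln\ln m/\ln m$ at $\beta=1/2$, and bounded away from zero for $\beta>1/2$. A chain of categories with geometrically growing sizes is extremal in all three regimes, so longer symmetric meta-paths and other admissible similarities cannot improve these rates. For $\beta<1/2$, two separately normalized meta-paths with shared hidden scores can do exponentially better. Time-varying networks, and ensembles at $\beta=1/2$, remain open.
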